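# EXCHANGE BARRIERS AND THE CRITICAL DIMENSION OF SPATIAL EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exchange algorithms replace a few measurements at a time, and they stall when a target needs many measurements jointly. We determine the worst-case exchange size for Gaussian fields on $\mathbb Z^D$ with short-range, possibly nonstationary covariance and signal-to-noise ratio at most $t$. Each site offers a bounded number of measurement types, which may be replicated. Fix $\varepsilon$, and require every locally optimal batch of size $k\le b$ to have risk within a factor $1+\varepsilon$ of the best batch of size $(1-\varepsilon)k$. For large $t$ and $b$, the necessary and sufficient exchange size has order $\min\{b,\sqrt t\}$ in dimension one, $\min\{b,t^2\}$ in dimension two, $\min\{b,e^{\Theta(t^{1/3})}\}$ in dimension three, and $b$ from dimension four on. The same threshold governs all efficient algorithms. For $D\le3$ and fixed $t$, exchange is a polynomial-time approximation scheme for posterior variance, with arbitrary pools and targets and no loss of budget. This extends to short-range fields on $\mathbb R^D$ with a fixed modulus of mean-square continuity. For $D\ge4$ and every large fixed $t$, approximation within a factor $ct$ is NP-hard, where $c>0$ is an absolute constant. Hardness holds with one target and no correlation beyond adjacent sites. It matches, up to a constant, the known guarantee for greedy selection, which uses no geometry.

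## 1 INTRODUCTION

Sensor networks, field trials and noisy simulations all spend a measurement budget on a spatially correlated process. A standard procedure starts from some batch and replaces measurements while the prediction risk falls (Fedorov, 1972). It fails when the useful measurements are informative only together. Anonymous (2026) exhibited such barriers and quantified them in one family. For paired designs with cycle-structured nuisance of strength $t$ and budget $b$, an improvement on a complete-pair batch needs $\Theta(\min\{b,1+\sqrt t\})$ replacements. This bound stops growing with the budget. Is that a general consequence of short-range correlation?

Replication makes the question delicate. Consider a chain of $\ell$ sites, each measuring the difference between two consecutive nuisance variables. The chain can compare quantities at its two ends. If it is to reveal little about either quantity separately, the nuisance variances must be of order $\ell$. A precise comparison then takes about $\ell^2/t$ replicates per site, or $\ell^3/t$ in total. A cube of side $\ell$ has $\ell^D$ sites. So when $D>3$, a long connection is cheap relative to the region it connects, and a design can assemble long-range dependence from short-range parts.

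We prove that this count gives the correct threshold and the correct rates. Consider short-range designs with signal-to-noise ratio at most $t$ and a bounded number of measurement types per site. Let $r_*$ be the least exchange size at which every local optimum of size $k\le b$ is within a factor $1+\varepsilon$ of the best batch of size $(1-\varepsilon)k$. For fixed $\varepsilon$ and large $t$ and $b$,

$$
r_*\asymp\begin{cases}\min\{b,\sqrt t\},&D=1,\\ \min\{b,t^2\},&D=2,\\ \min\{b,e^{\Theta(t^{1/3})}\},&D=3,\\ b,&D\ge4\end{cases}
$$

(Theorem 2.2). For $D\le3$ and fixed $t$, exchanges of a larger constant size give a $(1+\varepsilon)$-approximation at the full budget in polynomial time (Theorem 4.4). For $D\ge4$ and large $t$, no polynomial-time algorithm achieves ratio $ct$ unless $\mathrm P=\mathrm{NP}$ (Theorem 6.2). The upper bounds assume no stationarity, Markov property or spacing between candidates. The lower bounds use nonstationary covariances and, for $D\ge2$, replicated measurements.

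**Position within experimental design and sensor placement.** Rounding guarantees for A-optimal design need a budget at least as large as the number of features (Nikolov et al., 2022). Guarantees for single exchanges also depend on conditioning (Madan et al., 2019; Lau & Zhou, 2022). A spatial field can have far more features than purchases. Greedy placement has guarantees for mutual information (Krause et al., 2008), and Mussmann (2026) bounds its risk ratio by $t+1.582$ for full-rank targets. Approximation schemes for subset selection are known for banded covariances (Das & Kempe, 2008) and Markov fields of bounded treewidth (Mahalanabis & Štefankovič, 2012), under conditioning assumptions. Neither class contains general planar fields.

**Related techniques.** Our comparison of two batches follows the outline of local-search analyses for clustering, which work in every fixed dimension (Cohen-Addad et al., 2019; Friggstad et al., 2019). Dimension three is known to be borderline for elliptic operators with merely integrable coefficients (Franchi et al., 1998; Bella & Schäffner, 2021) and for their intrinsic metrics (Andres et al., 2019). Here replicate counts play the role of the coefficients, and the budget supplies integrability. We borrow adapted radial cutoffs and the intrinsic metric from that literature. Lemma 4.1 provides the estimate we need at the borderline.

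## 2 SPATIAL DESIGNS AND THE EXCHANGE-SIZE LAW

A design has a finite pool $\mathcal C$ and finitely many targets $\theta_q$. Candidate $i$ has a site $x_i\in\mathbb Z^D$ and a signal $f_i$. Signals and targets are centred and jointly Gaussian, and $K$ is the covariance matrix of the signals. Buying $i$ reveals $y_i$, which is $f_i$ plus independent standard normal noise. Writing $f_i=\varphi_i^\top\beta$ and $\theta_q=\varphi_q^\top\beta$ with $\beta\sim N(0,I)$, the risk of a batch $S\subseteq\mathcal C$ is

$$
R(S)=\sum_q\operatorname{Var}(\theta_q\mid y_S)=\sum_q\varphi_q^\top\Big(I+\sum_{i\in S}\varphi_i\varphi_i^\top\Big)^{-1}\varphi_q. \tag{1}
$$

Let $R_k^*$ be the least risk of a batch of size at most $k$. Distances between sites use the maximum norm, and sites at distance one are *adjacent*. The letters $c,C$ denote positive absolute constants that may change between occurrences.

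**Definition 2.1** (Strength, types and stability). A design has *strength* $t\ge1$ if

$$|K_{ii'}|\le t\,(1+|x_i-x_{i'}|)^{-10}\qquad\text{for all }i,i'.$$

It has *$p$ types at resolution $\delta$* if the candidates at each site split into at most $p$ classes within which $\mathbb E(f_i-f_{i'})^2\le\delta$. When no resolution is given, $\delta=0$ and each class consists of replicates. A batch $S$ is *$r$-stable* if no batch $S'$ of the same size with $|S'\setminus S|\le r$ has lower risk.

Fix $p\ge2$ and $0<\varepsilon\le1/2$. Define $r_*=r_*(D,t,b)$ as the least $r$ such that, in every $D$-dimensional design with strength $t$ and $p$ types, every $r$-stable batch of size $k\le b$ satisfies

$$R(S)\le(1+\varepsilon)R^*_{(1-\varepsilon)k}.$$

**Theorem 2.2** (Exchange-size law). *There are constants $c_1,C_1>0$, depending only on $p$ and $\varepsilon$, such that for all sufficiently large $t$ and $b$,*

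$$
\begin{aligned}
c_1\min\{b,t^{D/(3-D)}\}&\le r_*\le\min\{b,C_1t^{D/(3-D)}\}&&(D=1,2),\\
c_1\min\{b,e^{c_1t^{1/3}}\}&\le r_*\le\min\{b,e^{C_1t^{1/3}}\}&&(D=3),\\
c_1b&\le r_*\le b&&(D\ge4).
\end{aligned}
$$

Sections 3 and 4 prove the upper bounds. Section 5 proves the lower bounds.

## 3 FROM PARTITIONS OF UNITY TO EXCHANGES

We use the witness form of the risk (Anonymous, 2026, Theorem A.3). For a coefficient matrix $w$ with rows $w_i$, put

$$J(w)=\sum_q\mathbb E\Big(\theta_q-\sum_iw_{iq}y_i\Big)^2.$$

Then $R(S)$ is the minimum of $J$ over matrices whose nonzero rows lie in $S$. Write $\Sigma=I+K$, $\|w\|_M^2=\operatorname{tr}(w^\top Mw)$ and $\|w\|=\|w\|_I$. The quadratic part of $J$ is $\|w\|_\Sigma^2$, and the noise alone gives $J(w)\ge\|w\|^2$.

We will split the difference between two witnesses into pieces and apply a few of them. The next lemma keeps this choice within budget without biasing it. It is a form of sub-isotropic rounding (Bansal, 2019), and Appendix A.1 gives a direct proof.

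**Lemma 3.1** (Unbiased rounding). *Let $0<\delta\le1/100$, $\alpha\in[0,1]^n$ and $g,g'\in[-1,1]^n$. Let $W$ be at least $\delta^{-3}$, $\sum_j\alpha_j|g_j|$ and $\sum_j\alpha_j|g'_j|$. There is a random $\xi\in\{0,1\}^n$ with mean $\alpha$ such that $|\langle g,\xi-\alpha\rangle|$ and $|\langle g',\xi-\alpha\rangle|$ never exceed $5\delta W$, and*

$$\mathbb E\Big\|\sum_j(\xi_j-\alpha_j)U_j\Big\|^2\le(1+3\delta)\sum_j\alpha_j(1-\alpha_j)\|U_j\|^2$$

*for all vectors $U_j$ in any Hilbert space.*

A *partition of unity* is a family of nonnegative functions $\chi_j$ on $\mathbb Z^D$ that sum to one, with finitely many nonzero at each site. We write $\chi(x)=(\chi_j(x))_j$ and give this vector the Euclidean norm, so $\|\chi(x)\|\le1$. The matrix $\chi_ju$ has rows $\chi_j(x_i)u_i$.

**Proposition 3.2** (Exchange from a partition). *Let $0<\varepsilon\le1/2$, $\delta=\varepsilon/100$ and $z=\lceil1/\delta\rceil$. In a design with $p$ types at resolution $\delta$, suppose that*

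$$|S|=k,\qquad |O|\le(1-\varepsilon)k,\qquad R(S)>(1+\varepsilon)R(O).$$

*Put $E=S\cup O$. Let $(\chi_j)$ be a partition of unity, and let $v_j$ count the sites occupied by $E$ at which $0<\chi_j<1$. Assume, for some $r_0\ge1$, that*

*(a) $\omega_j:=\sum_{i\in E}\chi_j(x_i)+pzv_j\le r_0$ for every $j$;*

*(b) $pz\sum_jv_j\le\delta k$;*

*(c) $\sum_{i'\in E}|K_{ii'}|\,\|\chi(x_i)-\chi(x_{i'})\|^2\le\delta^2$ for every $i\in E$.*

*Then an exchange of at most $r_0/\delta^4$ measurements lowers the risk to at most $(1-\varepsilon/(3k))R(S)$.*

*Proof.* If $k\le r_0/\delta^4$, take $O$ and pad it with members of $S$. Otherwise $\rho=r_0/(\delta^3k)$ lies in $[1/k,\delta]$. Discard the pieces that vanish on $E$, which leaves finitely many.

Let $w$ and $w+u$ be optimal witnesses for $S$ and $O$. Expand $J(w+h)=R(S)+\mathcal L(h)+\|h\|_\Sigma^2$, with $\mathcal L$ linear. Then

$$\mathcal L(u)+\|u\|_\Sigma^2=R(O)-R(S)\le-\tfrac23\varepsilon R(S),\qquad\|u\|_\Sigma^2\le4R(S). \tag{2}$$

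The second bound is the triangle inequality for two estimators of the same targets.

*Splitting costs little.* We use the IMS localisation identity (Cycon et al., 1987). Extend $\chi(x)$ to a vector $\tilde\chi(x)$ of squared norm $1+\delta$ by appending the coordinate $\chi_0(x)=(1+\delta-\|\chi(x)\|^2)^{1/2}$. Since $\chi_0\ge\sqrt\delta$, we have $|\chi_0(x)-\chi_0(y)|\le\delta^{-1/2}\|\chi(x)-\chi(y)\|$. Hence $\|\tilde\chi(x)-\tilde\chi(y)\|^2\le(2/\delta)\|\chi(x)-\chi(y)\|^2$. Now

$$\|\chi_0u\|_K^2+\sum_j\|\chi_ju\|_K^2=\sum_{i,i'}K_{ii'}\langle u_i,u_{i'}\rangle\Big(1+\delta-\tfrac12\|\tilde\chi(x_i)-\tilde\chi(x_{i'})\|^2\Big).$$

Condition (c) and $2|\langle u_i,u_{i'}\rangle|\le\|u_i\|^2+\|u_{i'}\|^2$ give

$$\sum_j\|\chi_ju\|_K^2\le\|u\|_K^2+\delta\|u\|_\Sigma^2. \tag{3}$$

*A random group of pieces saves budget.* Put $\sigma_i=\mathbf 1\{i\in O\}-\mathbf 1\{i\in S\}$ and $b_j=\sum_i\sigma_i\chi_j(x_i)+pzv_j$. Then $|b_j|\le\omega_j$, $\sum_j\omega_j\le2k$ and $\sum_jb_j\le(\delta-\varepsilon)k$. Apply Lemma 3.1 with all probabilities equal to $\rho$, weights $b_j/r_0$ and $\omega_j/r_0$, and $W=2\rho k/r_0$. The resulting random set $G$ of pieces always satisfies

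$$\sum_{j\in G}b_j\le(11\delta-\varepsilon)\rho k,\qquad\sum_{j\in G}\omega_j\le3\rho k.$$

*The group determines an exchange.* Given $G$, put $\alpha_i=\sum_{j\in G}\chi_j(x_i)$ for $i\in E$. Call an occupied site *fractional* if this value lies in $(0,1)$. There are at most $\sum_{j\in G}v_j$ such sites. Round $\alpha$ to $\xi$ by Lemma 3.1, with weights $\sigma_i$ and $1$, and with $W=3\rho k$.

In each class fix $z$ members of $E$ as *anchors*, or all its members in $E$ if there are fewer. Set

$$S'=\{i\in S:\xi_i=0\}\cup\{i\in O:\xi_i=1\}\cup\{\text{anchors at fractional sites}\}.$$

The rounding bounds give

$$|S'|\le k+\sum_{j\in G}b_j+15\delta\rho k\le k,\qquad|S'\setminus S|\le\sum_{j\in G}\omega_j+15\delta\rho k\le4\rho k\le r_0/\delta^4.$$

Padding $S'$ from $S$ therefore gives an exchange of the required size, and padding cannot raise the risk.

*The exchange lowers risk on average.* For a non-anchor $i$, let $\bar e_i$ be the average of the coordinate vectors of the $z$ anchors in its class. Define

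$$\hat w=w+\alpha u+\sum_{i\text{ non-anchor}}(\xi_i-\alpha_i)(e_i-\bar e_i)u_i^\top .$$

Except at anchors of fractional sites, row $i$ of $\hat w$ equals $w_i+\xi_iu_i$. Thus $\hat w$ is supported on $S'$. The resolution assumption gives $\|e_i-\bar e_i\|_\Sigma^2\le1+1/z+\delta\le1+2\delta$. By Lemma 3.1,

$$
\begin{aligned}
\mathbb E[J(\hat w)\mid G]&\le J(w+\alpha u)+(1+6\delta)\sum_i\alpha_i(1-\alpha_i)\|u_i\|^2\\
&\le R(S)+\mathcal L(\alpha u)+\|\alpha u\|_K^2+(1+6\delta)\sum_i\alpha_i\|u_i\|^2 .
\end{aligned}
$$

Over the choice of $G$ we have $\mathbb E\alpha_i=\rho$ and

$$\mathbb E\|\alpha u\|_K^2\le\rho^2\|u\|_K^2+(1+3\delta)\rho\sum_j\|\chi_ju\|_K^2.$$

Using (3), $\rho\le\delta$ and then (2),

$$\mathbb EJ(\hat w)\le R(S)+\rho\big[\mathcal L(u)+(1+8\delta)\|u\|_\Sigma^2\big]\le R(S)-\rho\big(\tfrac23\varepsilon-32\delta\big)R(S).$$

Since $32\delta<\varepsilon/3$ and $\rho\ge1/k$, some outcome has the claimed risk. □

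## 4 BOUNDED EXCHANGES IN DIMENSIONS ONE TO THREE

A heavily replicated site must be shared among many pieces to satisfy (a). Condition (c) forces this sharing to spread to other sites, and condition (b) limits its total amount. The dimension decides whether the three conditions are compatible.

### 4.1 A PATH INEQUALITY AT THE CRITICAL DIMENSION

**Lemma 4.1** (Path inequality). *Let $\lambda:\mathbb Z^3\to(0,\infty)$ satisfy $\sum_x\lambda_x^{-2}<\infty$, and let $N\ge2$ be an integer. Define*

$$\psi(x)=\min\{\lambda_{x_0}+\dots+\lambda_{x_{m-1}}+N^2\lambda_{x_m}\},$$

*where the minimum is over paths of adjacent sites $x=x_0,\dots,x_m$ with $m\ge0$. Then*

$$\sum_x\psi(x)^{-2}\le\frac{C}{(\log N)^3}\sum_x\lambda_x^{-2}.$$

*Proof.* The minimum exists because $\lambda$ is bounded away from zero. Fix an optimal path from each $x$. If it ends at a site $y$ within distance $N$, then $\psi(x)^{-2}\le N^{-4}\lambda_y^{-2}$. Such sites $x$ contribute at most $(27/N)\sum_y\lambda_y^{-2}$, which is within the bound.

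For any other $x$, let $y_s$ be the first site of its path at distance $s$ from $x$, for $1\le s\le N+1$. Put $\psi_s=\psi(y_s)$. Tails of optimal paths are optimal, so

$$\psi_1\le\psi(x),\qquad\lambda_{y_s}\le\psi_s-\psi_{s+1}\quad(s\le N). \tag{4}$$

Let $\Lambda=\sum_{s\le N}1/s\ge\log N$ and $\kappa(y,s)=\Lambda s\lambda_y/\psi(y)$. For each $s\le N$, let $x$ send to $y=y_s$ the charge

$$\lambda_y^{-2}s^{-3}\min\{\kappa(y,s),\,1/\kappa(y,s)\}.$$

*Each site receives little.* At most $26s^2$ sites lie at distance $s$ from $y$. With $a=\Lambda\lambda_y/\psi(y)$, the total received by $y$ is at most

$$26\lambda_y^{-2}\sum_{s\ge1}\min\{a,\,1/(as^2)\}\le78\lambda_y^{-2}.$$

Here the terms with $s\le1/a$ sum to at most one and the others to at most two.

*Each sender pays for itself.* Put $\mu_s=1/(\Lambda s)$, which is a probability vector, and $\bar\kappa_s=\max\{1,\kappa(y_s,s)\}$. Substituting for $\lambda_{y_s}$ shows that the charge sent to $y_s$ is at least $\Lambda^3\mu_s\psi_s^{-2}\bar\kappa_s^{-3}$. By Jensen's inequality, $x$ sends at least

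$$\Lambda^3\Big(\sum_s\mu_s\psi_s^{2/3}\bar\kappa_s\Big)^{-3}.$$

By (4),

$$\sum_s\mu_s\psi_s^{2/3}\bar\kappa_s\le\psi(x)^{2/3}+\sum_s\lambda_{y_s}\psi_s^{-1/3}\le\psi(x)^{2/3}+\int_0^{\psi(x)}v^{-1/3}\,dv=\tfrac52\psi(x)^{2/3}.$$

So $x$ sends at least $(2\Lambda/5)^3\psi(x)^{-2}$. Comparing the totals proves the lemma. □

### 4.2 PARTITIONS ADAPTED TO REPLICATION

**Theorem 4.2** (Adapted partition). *Let $D\le3$ and $\eta,\gamma\in(0,1)$. Let $\nu:\mathbb Z^D\to(0,\infty)$ have finite total mass $M$ and satisfy $\nu_x\le16\nu_y$ for adjacent $x,y$. There is a partition of unity such that*

*(i) $\sum_x\nu_x\chi_j(x)+|\operatorname{supp}\chi_j|\le r_1$ for every $j$;*

*(ii) at most $C\gamma M$ pairs $(x,j)$ have $\nu_x\ge1$ and $0<\chi_j(x)<1$;*

*(iii) $\nu_x\|\chi(x)-\chi(y)\|^2\le C\eta$ for adjacent $x,y$.*

*Here $r_1=C\gamma^{-C}\eta^{-D/(3-D)}$ for $D\le2$, and $r_1=\exp(C(\gamma\eta)^{-1/3})$ for $D=3$.*

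*Proof.* *Cutoffs of width $L$.* For an integer $L\ge1$, tile the lattice by cubes $B$ of side $L\lceil1/\gamma\rceil$. Let $B^+$ consist of the sites within distance $L$ of $B$. Then $|B^+|\le C(L/\gamma)^D$. Each site lies in at most $3^D$ enlarged cubes, and each enlarged cube meets at most $5^D$ of them. The *margin* consists of the sites that lie in more than one. By averaging over shifts (Hochbaum & Maass, 1985), choose the tiling so that the margin has $\nu$-mass at most $6\gamma M$.

Suppose some sites are declared *frozen*, with at most $L/4$ in each $B^+$. Among the steps $s\to s+1$ with $0\le s<L$, at least $L/2$ have no frozen site at distance $s$ or $s+1$ from $B$. Let $g_B$ be the function of the distance to $B$ that falls from one to zero by equal amounts on these steps and is constant otherwise. Enumerate the cubes and put

$$\phi_B=g_B\prod_{B'<B}(1-g_{B'}).$$

This is a partition of unity. Each $\phi_B$ vanishes at distance $L$ or more from $B$, and takes only the values zero and one outside the margin. For adjacent sites, $\|\phi(x)-\phi(y)\|\le C/L$, and $\phi(x)=\phi(y)$ if $x$ is frozen.

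*Dimensions one and two.* Take

$$L=\big\lceil(\eta\gamma^{D+1})^{-1/(3-D)}\big\rceil,\qquad m_B=\big\lceil\nu(B^+)/(\eta L^3)\big\rceil.$$

Each cube $B$ freezes the sites $x\in B^+$ with $\nu_x>100\eta L^2m_B$. It freezes at most $L/100$ sites, so every enlarged cube contains at most $L/4$ frozen sites. Let the pieces be $m_B$ copies of $\phi_B/m_B$ for each $B$.

Each piece has $\nu$-mass at most $\eta L^3$ and support at most $C(L/\gamma)^D$, which gives (i).

For (ii), cubes with $m_B=1$ contribute only in the margin, which has at most $6\gamma M$ sites with $\nu_x\ge1$. A cube with $m_B\ge2$ contributes at most

$$m_B|B^+|\le C\nu(B^+)L^{D-3}\gamma^{-D}/\eta\le C\gamma\,\nu(B^+).$$

For (iii), we may assume that $x$ is not frozen. If $\phi_B(x)\ne\phi_B(y)$, then $x\in B^+$ and so $\nu_x/m_B\le100\eta L^2$. Therefore

$$\nu_x\|\chi(x)-\chi(y)\|^2=\sum_B\frac{\nu_x}{m_B}\big(\phi_B(x)-\phi_B(y)\big)^2\le C\eta.$$

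*Dimension three.* Apply Lemma 4.1 with $\lambda_x=(\eta/\nu_x)^{1/2}$ and $N=\lceil\exp((\gamma\eta)^{-1/3})\rceil$. Together with the definition of $\psi$, it gives

$$\sum_x\psi(x)^{-2}\le C\gamma M,\qquad\psi(x)\le N^2\lambda_x,\qquad|\psi(x)-\psi(y)|\le\max\{\lambda_x,\lambda_y\}\le4\lambda_x \tag{5}$$

for adjacent $x,y$. We will share site $x$ among about $\psi(x)^{-2}$ layers.

Let $P(v)=1-(1-v)_+^2$. For $0<a\le1$ and $l\ge1$, put $\zeta_l(a)=P(la)-P((l-1)a)$. These numbers lie in $[0,2a]$ and sum to one, so $\|\zeta(a)\|^2\le2a$. Both $\zeta_l$ and $\zeta_l'$ vanish unless $l\le\lceil1/a\rceil\le2/a$. Because $vP'(v)=2v(1-v)_+$ is $2$-Lipschitz, $|\zeta_l'(a)|\le2$. Thus $\|\zeta'(a)\|\le\sqrt{8/a}$, and

$$\|\zeta(a)-\zeta(a')\|\le6|\sqrt a-\sqrt{a'}|.$$

Take cutoffs of width $L=N^2$ with no frozen sites, and define the pieces

$$\chi_{B,l}(x)=\phi_B(x)\,\zeta_l\big(\min\{1,\psi(x)^2\}\big).$$

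By (5), $\nu_x\chi_{B,l}(x)\le2N^4$. Each support has at most $C(N^2/\gamma)^3$ sites, which gives (i).

A site with $\psi(x)\ge1$ has one layer, and contributes to (ii) only if it lies in the margin. Any other site meets at most $54\psi(x)^{-2}$ pieces. So (5) gives (ii).

Finally, for adjacent sites,

$$\|\chi(x)-\chi(y)\|\le\sqrt2\,\psi(x)\,C/N^2+6|\psi(x)-\psi(y)|\le C\lambda_x,$$

which is (iii). □

### 4.3 HOW MANY REPLACEMENTS SUFFICE?

**Theorem 4.3** (Improving exchange). *Let $D\le3$ and $0<\varepsilon\le1/2$. Consider a design with strength $t$ and $p$ types at resolution $\varepsilon/100$. Put*

$$r=(p/\varepsilon)^C\,t^{D/(3-D)}\quad(D\le2),\qquad r=\exp\big(C(pt/\varepsilon^4)^{1/3}\big)\quad(D=3).$$

*If $|S|=k$ and $R(S)>(1+\varepsilon)R^*_{(1-\varepsilon)k}$, then an exchange of at most $r$ measurements lowers the risk to at most $(1-\varepsilon/(3k))R(S)$.*

*Proof.* Let $O$ attain $R^*_{(1-\varepsilon)k}$, and use the notation of Proposition 3.2. Let $n_y$ count the members of $E$ at site $y$, and put

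$$\nu_x=\sum_yn_y(1+|x-y|)^{-4}.$$

Then $\nu\ge n$, adjacent values differ by a factor of at most $16$, and $M\le Ck$. Apply Theorem 4.2 with $\gamma=c\delta/(pz)$ and $\eta=c\delta^2/t$, for a small constant $c$. Parts (i) and (ii) give conditions (a) and (b) with $r_0=pzr_1$.

For (c), let $y$ be an occupied site at distance $d$ from $x$. Along a shortest path between them, $\nu\ge n_y(1+d)^{-4}$. Part (iii) and the triangle inequality give

$$n_y\|\chi(x)-\chi(y)\|^2\le C\eta\,d^2(1+d)^4.$$

The sum in (c) is therefore at most $Ct\eta\sum_y(1+|x_i-y|)^{-4}\le\delta^2$. Proposition 3.2 completes the proof. □

**Theorem 4.4** (Approximation scheme). *Let $D\le3$ and $0<\varepsilon\le1/2$. There is $r=r(t,p,\varepsilon)$ with the following property. In every design with strength $t$ and $p$ types at resolution $\varepsilon/(2000t)$, every $r$-stable batch of size $k$ has risk at most $(1+\varepsilon)R_k^*$. From any initial batch of size $k$, repeatedly making the best exchange of size at most $r$ reaches this risk within $O(kt\varepsilon^{-1}\log(1+tk))$ steps. Each step uses $|\mathcal C|^{O(r)}$ risk evaluations.*

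*Proof.* Put $\varepsilon'=\varepsilon/(20t)$. Take $r$ from Theorem 4.3 for $\varepsilon'$, and increase it to at least $1/\varepsilon'$. If $k<1/\varepsilon'$, one exchange reaches the optimum, so assume $k\ge1/\varepsilon'$.

An optimal witness on $m$ measurements has a row with $\|w_i\|^2\le R_m^*/m$. Setting this row to zero raises $J$ by $\Sigma_{ii}\|w_i\|^2$, because the linear term vanishes at the optimum. Hence $R^*_{m-1}\le(1+2t/m)R^*_m$. Applying this at most $2\varepsilon'k$ times, always with $m\ge k/2$, gives

$$(1+\varepsilon')R^*_{(1-\varepsilon')k}\le(1+\varepsilon')e^{8t\varepsilon'}R_k^*\le(1+\varepsilon)R_k^*.$$

While the risk exceeds $(1+\varepsilon)R_k^*$, each step therefore multiplies it by at most $1-\varepsilon'/(3k)$. Equation (1) gives $R(\varnothing)\le(1+tk)R_k^*$, which bounds the number of steps. □

**Continuous fields.** Let $f$ be a centred Gaussian field on $\mathbb R^D$, with $D\le3$, observed in unit noise. Suppose that

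$$|\operatorname{Cov}(f(x),f(y))|\le t_0(1+|x-y|)^{-10},\qquad\mathbb E(f(x)-f(y))^2\le\varpi(|x-y|),$$

where $\varpi(h)\to0$ as $h\to0$. Rounding locations down to lattice sites gives strength $2^{10}t_0$. Subdividing the unit cubes gives a bounded number of types at every positive resolution. Theorem 4.4 thus applies to every finite pool, however clustered, with $r$ depending only on $t_0$, $\varpi$ and $\varepsilon$.

## 5 FLOW DESIGNS AND MATCHING BARRIERS

A *flow design* has independent variables $F_e\sim N(0,c_e)$ and a set of nodes. Each node $v$ has a site and a *balance* $\operatorname{div}_vF$, which is a signed sum of some of the variables. In a directed graph, the balance is inflow minus outflow. Nodes that share a variable must lie at equal or adjacent sites.

Let $d_v=\operatorname{Var}(\operatorname{div}_vF)$ and $\tau=2^{-12}t$. Node $v$ offers replicates of the signal $a_v\operatorname{div}_vF$, where $a_v$ is rational and $\tau\le a_v^2d_v\le4\tau$. Such a design has strength $t$.

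We use two facts. First, buying $n_v$ replicates at each node of a set $A$ estimates $\sum_{v\in A}\operatorname{div}_vF$ with error variance at most

$$\tau^{-1}\sum_{v\in A}d_v/n_v. \tag{6}$$

Second, define the *energy* of a deterministic assignment $F$ by $\mathcal E(F)=\sum_eF_e^2/c_e$. For a single target $\theta$, the identity $(q^\top M^{-1}q)^{-1}=\min\{\beta^\top M\beta:q^\top\beta=1\}$ turns (1) into

$$\frac1{R(S)}=\min\Big\{\mathcal E(F)+\sum_{i\in S}f_i(F)^2:\theta(F)=1\Big\}. \tag{7}$$

For $D\le4$, call $V=2^H$ *admissible* if $H$ is a positive multiple of $D$, and put

$$\Gamma=\Gamma_D(V)=\Big(\sum_{h=1}^H2^{(1/D-1/3)h}\Big)^3\ge1.$$

For $D=1,2,3,4$, this has order $V^2$, $\sqrt V$, $(\log V)^3$ and $1$, respectively.

**Lemma 5.1** (A tree that needs many purchases). *For $D\le4$ and admissible $V$, there is a rooted tree on distinct sites of $\mathbb Z^D$, with edges between adjacent sites directed away from the root. It has rational edge variances and integers $n_v\ge1$ such that:*

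*(i) for every set of at most $V/2$ nodes, some flow of energy at most $2$ sends one unit out of the root and has zero balance at every non-root node of that set;*

*(ii) $\sum_vn_v\le14V$ and $\sum_vd_v/n_v\le8\Gamma$.*

*For $D\ge2$, the tree lies in the open cube of side $2V^{1/D}$ centred at its root.*

*Proof.* For $D=1$, use a path of $V$ edges of variance $V$, with $n_v=1$. Send the unit flow to the first non-root node outside the given set. Its energy is at most one, and $\sum_vd_v=2V^2\le2\Gamma$.

For $D\ge2$, use the H-tree layout (see Leiserson, 1980). Starting from the cube, halve each box along the coordinate directions in cyclic order, for $H$ rounds. Join the centre of each box to the centres of its halves by straight lattice paths. The path entering a box lies in the hyperplane that halves that box next, so different paths meet only at their common endpoints.

The tree has $V$ leaves. Counting levels from the leaves, level $h$ has $2V2^{-h}$ paths of length $\ell_h=2^{\lceil h/D\rceil-1}\le2^{h/D}$. Each lies above $2^{h-1}$ leaves. Put

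$$\pi_h=2^{(1/D-1/3)h}\Gamma^{-1/3},\qquad\bar c_h=\frac{2^h\ell_h}{V\pi_h},\qquad\text{so that }\sum_h\pi_h=1.$$

Give each edge $e$ at level $h$ a rational variance $c_e\in[\bar c_h,2\bar c_h]$ and the count $n_e=\lceil\ell_h^2/(\Gamma\pi_h^2)\rceil$. Let $n_v=\sum_{e\ni v}n_e$.

For (i), spread the unit flow equally over the leaves outside the given set. There are at least $V/2$ of them, so a level-$h$ edge carries at most $2^h/V$. The energy is at most

$$\sum_h2V2^{-h}\ell_h\cdot\frac{(2^h/V)^2}{\bar c_h}=2\sum_h\pi_h=2.$$

For (ii), use $2^{-h}\ell_h\le2^{-h/2}$ and $2^{-h}\ell_h^3\le\Gamma\pi_h^3$ to get

$$\sum_vn_v=2\sum_en_e\le4V\sum_h(2^{-h/2}+\pi_h)\le14V.$$

Also,

$$\sum_v\frac{d_v}{n_v}\le2\sum_e\frac{c_e}{n_e}\le2\sum_h2V2^{-h}\ell_h\cdot2\bar c_h\cdot\frac{\Gamma\pi_h^2}{\ell_h^2}=8\Gamma.\qquad\square$$

We now set the tree against individually useful distractors, as Anonymous (2026, Theorem 3.3) does with a simplex.

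**Theorem 5.2** (Exchange barrier). *Let $D\le4$ and $t\ge8$, and let $V$ be admissible. There is a design with strength $t$, two types and one target in which some $V/4$-stable batch $S$ of size $k=28V$ satisfies*

$$R(S)\ge\frac{c_0t}{\Gamma_D(V)}\,R^*_{k/2},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* Add an inflow $F_0$ of variance one at the root, and let $\theta=F_0$. Offer $k$ replicates at every node. At the root's site, also offer $k$ distractors with signal $\sqrt{8/V}\,F_0$.

The balances of all nodes sum to $F_0$. By (6) and Lemma 5.1(ii), $R^*_{k/2}\le9\Gamma/\tau$.

Now consider a batch of size $k$ with $m\le V/2$ tree measurements. By (7) and Lemma 5.1(i), its reciprocal risk lies between $8(k-m)/V+1$ and $8(k-m)/V+3$. Let $S$ be the best batch with $m\le V/2$. Comparing it with the all-distractor batch gives $m\le V/4$. An exchange of size at most $V/4$ keeps $m\le V/2$, so it cannot improve $S$. Finally, $1/R(S)\le8k/V+3=227$. □

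*Proof of Theorem 2.2.* A $k$-stable batch of size $k$ is optimal, so $r_*\le b$. Theorem 4.3 gives the other upper bounds.

For the lower bounds with $D\le4$, take the largest admissible $V$ with $28V\le b$ and $\Gamma_D(V)\le c_0t/2$. Theorem 5.2 gives a $V/4$-stable batch with $R(S)\ge2R^*_{k/2}>(1+\varepsilon)R^*_{(1-\varepsilon)k}$. Hence $r_*\ge V/4$, and the four growth rates of $\Gamma_D$ give the stated bounds. For $D>4$, use a four-dimensional sublattice. □

## 6 HARDNESS FROM DIMENSION FOUR

In dimension four, $\Gamma$ is bounded, so the trees can be arbitrarily large at fixed $t$. Connecting neighbouring trees of size $V$ costs only $O(V^{3/4})$ measurements. We use this to encode a covering problem in which each tree stands for one set. The next lemma is a standard consequence of parallel repetition, and Appendix A.2 derives it.

**Lemma 6.1** (Gap exact cover). *There are absolute constants $B$ and $\beta_0>0$ for which the following problem is NP-hard. The input is an integer $\kappa\le m$ and $N$ nonempty subsets of $[m]$. Each set has at most $B$ elements, and each element lies in at most $B$ sets. Distinguish between these cases:*

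*Yes: some $\kappa$ of the sets partition $[m]$.*

*No: every collection of at most $30\kappa$ sets misses at least $\beta_0m$ elements.*

**Theorem 6.2** (Hardness of approximation). *There are absolute constants $p_0,c_2,C_2>0$ such that, for every $D\ge4$ and every fixed $t>\max\{1,C_2/c_2\}$, it is NP-hard to distinguish*

$$R_k^*\le C_2/t\qquad\text{from}\qquad R_k^*\ge c_2.$$

*This holds for designs with strength $t$, $p_0$ types, one target of variance one, and signals that are uncorrelated beyond distance one.*

*Proof.* It suffices to treat $D=4$. Given an instance of Lemma 6.1, let $V$ be the least admissible number with $V^{1/4}\ge81m(N+m)^3$. Put

$$\ell=2V^{1/4},\qquad L=N\ell+m,\qquad k=15\kappa V.$$

Then $3mL^3\le V$. We build a flow design from three parts, offering $k$ replicates at every node.

1. *Trees.* For each set $s\in[N]$, place a copy of the tree of Lemma 5.1 with its root at $(s\ell,0,0,0)$. These copies lie in disjoint cubes.

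2. *Wires.* Each element $a\in[m]$ has a variable $G_a$ of variance one. For every set $s$ containing $a$, run a directed path from $(0,a,0,0)$ straight to $(s\ell,a,0,0)$, and then straight to the root of tree $s$. All its nodes are new except that root. It has at most $L$ edges, each of variance $L$, and $G_a$ is an inflow at its first node.

3. *Collectors.* Place a node at $(0,a,0,0)$ with balance $P_a-P_{a-1}-G_a$, where $P_0=0$. The variables $P_1,\dots,P_{m-1}$ have variance $m^2$, and $P_m$ has variance $\lceil\sqrt m\rceil^2$.

The target is $\theta=P_m/\lceil\sqrt m\rceil$. Each site carries at most $p_0=2B+2$ nodes. The covariances are rational and the construction takes polynomial time.

*An exact cover gives low risk.* The collector balances sum to $P_m-\sum_aG_a$. The balances of tree $s$ and its wires sum to $\sum_{a\in s}G_a$. Adding these over an exact cover gives $P_m$.

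In each chosen tree, buy the replicates of Lemma 5.1(ii) and $L^2$ more at its root. Buy $L^2$ replicates at each node of the $m$ wires that enter these trees, and $m^2$ at each collector. The cost is at most $14\kappa V+3mL^3\le k$.

In the sum in (6), each tree, wire and collector contributes $O(1)$. So $P_m$ is estimated with error variance $O(m/t)$, and $R_k^*\le C_2/t$.

*In the No case, every batch has high risk.* Fix a batch $S$ of size at most $k$. Call a set *selected* if more than $V/2$ nodes of its tree are measured. At most $30\kappa$ sets are selected, so they miss a set $U$ of at least $\beta_0m$ elements.

Put $G_a=\mathbf 1\{a\in U\}$ and $P_a=G_1+\dots+G_a$, and let each wire carry the value of its element. Tree $s$ then receives the inflow $|s\cap U|\le B$. This inflow is zero for selected trees, and we give them the zero flow. In every other tree, route the inflow by Lemma 5.1(i).

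All measured balances vanish under this assignment $F$. The element variables, wires, trees and collectors have total energy

$$\mathcal E(F)\le m+Bm+2B^2N+2m\le Cm,$$

since $N\le Bm$. Also $\theta(F)^2\ge\beta_0^2m/4$. Rescaling $F$ in (7) gives $R(S)\ge\theta(F)^2/\mathcal E(F)\ge c_2$. □

**The order in $t$ is optimal.** Mussmann (2026) shows that greedy selection has risk ratio at most $\max_i\operatorname{Var}(f_i)+1.582$ when the target features span the feature space. Adding every latent coordinate as a target with a sufficiently small weight gives a $(t+2)$-approximation for any design of strength $t$. So for $D\ge4$, at least $p_0$ types and large $t$, the best polynomial-time ratio is $\Theta(t)$ unless $\mathrm P=\mathrm{NP}$.

**Smoothness does not remove the hardness.** Multiply each node's signal, and the target, by a translate of one smooth flat-topped bump. Place the bumps with disjoint supports inside the corresponding unit cubes, and add the results. This gives a smooth field on $\mathbb R^D$ with correlation range two and a modulus of continuity depending only on $t$ and $D$. Replicates become distinct points on a flat top, and the target becomes the value of the field at one point.

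## 7 CONCLUSION

For short-range Gaussian designs with bounded signal-to-noise ratio and boundedly many types per site, exchanges of constant size are near-optimal exactly in dimensions one to three. With a fixed slack in risk and budget, the required size grows as $\sqrt t$, $t^2$ and $e^{\Theta(t^{1/3})}$. From dimension four on, a constant fraction of the batch may have to change, and locality improves the worst-case ratio of efficient algorithms by at most a constant unless $\mathrm P=\mathrm{NP}$. The constants in our upper bounds are far too large to guide practice. We do not know whether a stationary kernel can produce the four-dimensional hardness, or what the sharp rates are without slack in the budget.

## REFERENCES

Sebastian Andres, Jean-Dominique Deuschel, and Martin Slowik. Heat kernel estimates and intrinsic metric for random walks with general speed measure under degenerate conductances. *arXiv:1711.11119*, 2019.

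Anonymous. Exchange barriers and exact recovery in experimental design. Submission to ICLR 2027, 2026.

Nikhil Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

Peter Bella and Mathias Schäffner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. *Communications on Pure and Applied Mathematics*, 74(3), 2021.

Vincent Cohen-Addad, Philip N. Klein, and Claire Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, 48(2), 2019.

Hans L. Cycon, Richard G. Froese, Werner Kirsch, and Barry Simon. *Schrödinger Operators*. Springer, 1987.

Abhimanyu Das and David Kempe. Algorithms for subset selection in linear regression. In *STOC*, 2008.

Valerii V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

Uriel Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

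Bruno Franchi, Raul Serapioni, and Francesco Serra Cassano. Irregular solutions of linear degenerate elliptic equations. *Potential Analysis*, 9, 1998.

Zachary Friggstad, Mohsen Rezapour, and Mohammad R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *SIAM Journal on Computing*, 48(2), 2019.

Dorit S. Hochbaum and Wolfgang Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

Andreas Krause, Ajit Singh, and Carlos Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research*, 9, 2008.

Lap Chi Lau and Hong Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51(4), 2022.

Charles E. Leiserson. Area-efficient graph layouts. In *FOCS*, 1980.

Carsten Lund and Mihalis Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.

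Vivek Madan, Mohit Singh, Uthaipon Tantipongpipat, and Weijun Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

Satyaki Mahalanabis and Daniel Štefankovič. Subset selection for Gaussian Markov random fields. arXiv preprint, 2012.

Stephen Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. *arXiv:2607.06642*, 2026.

Aleksandar Nikolov, Mohit Singh, and Uthaipon Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47(2), 2022.

Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

## A PROOFS

### A.1 UNBIASED ROUNDING

*Proof of Lemma 3.1.* Coordinates with $\alpha_j\in\{0,1\}$ are deterministic, so assume there are none. For $s\in[1-\delta,(1-\delta)^{-1}]^n$, let $\mathbb P_s$ be the product law with marginals

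$$\pi_j=\frac{s_j\alpha_j}{1-\alpha_j+s_j\alpha_j}.$$

Then $|\pi_j-\alpha_j|\le2\delta\alpha_j$ and $\pi_j(1-\pi_j)\le\alpha_j(1-\alpha_j)/(1-\delta)$.

Let $A$ be the event that both linear forms are at most $5\delta W$ in absolute value. Conditional on either value of any one coordinate, each form has variance at most $2W$ and mean at most $2\delta W+1\le3\delta W$ in absolute value. By Chebyshev's inequality, $A$ has conditional probability at least $1-1/(\delta^2W)\ge1-\delta$. Therefore

$$s\longmapsto\left(\frac{\mathbb P_s(A\mid\xi_j=0)}{\mathbb P_s(A\mid\xi_j=1)}\right)_j$$

maps the box continuously into itself. By Brouwer's theorem it has a fixed point $s$.

Draw $\xi$ from $\mathbb P_s(\,\cdot\mid A)$. By Bayes' rule the odds of $\xi_j=1$ are $\alpha_j/(1-\alpha_j)$, so $\mathbb E\xi=\alpha$. Since the mean minimises expected squared distance,

$$\mathbb E\Big\|\sum_j(\xi_j-\alpha_j)U_j\Big\|^2\le\frac{\mathbb E_s\big\|\sum_j(\xi_j-\pi_j)U_j\big\|^2}{\mathbb P_s(A)}\le(1-\delta)^{-2}\sum_j\alpha_j(1-\alpha_j)\|U_j\|^2.$$

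Finally, $(1-\delta)^{-2}\le1+3\delta$. □

### A.2 GAP EXACT COVER

*Proof of Lemma 6.1.* We follow Lund & Yannakakis (1994). A projection game is a bipartite graph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labelling satisfies $e$ if its two labels agree under $\pi_e$.

For every $s>0$, it is NP-hard to distinguish satisfiable games from games in which no labelling satisfies more than an $s$ fraction of the edges. This holds for biregular graphs whose degrees and alphabets are bounded in terms of $s$ (Raz, 1998; Feige, 1998). Take $s=1/(4\cdot240^2)$. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. This makes the graph regular and preserves the value of the game.

The elements are the pairs $(e,T)$, where $e$ is an edge and $T$ is a set of right labels. A left vertex $u$ with label $a$ gives the set

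$$\{(e,T):e\ni u,\ \pi_e(a)\in T\}.$$

A right vertex $v$ with label $a'$ gives the set

$$\{(e,T):e\ni v,\ a'\notin T\}.$$

Set sizes and frequencies are bounded. Let $\kappa$ be the number of vertices. A satisfying labelling gives $\kappa$ sets that partition the elements.

Now suppose the value is at most $s$, and choose at most $30\kappa$ sets. At most $\kappa/8$ vertices receive more than $240$ labels, and they meet at most a quarter of the edges. Of the other edges, those with an agreeing pair of chosen labels make up at most a quarter of all edges. Otherwise a random choice among the labels would satisfy more than an $s$ fraction.

So at least half of the edges have no agreeing pair. For each such edge $e$, let $T$ be the set of labels chosen at its right endpoint. Then $(e,T)$ is uncovered. Each edge has a bounded number of elements, so a constant fraction $\beta_0$ of all elements is uncovered. □
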